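# Measure-valued spline curves: first-order accuracy is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the worst-case order of accuracy of the measure-valued splines of Chen, Conforti and Georgiou on smooth data sampled at $N+1$ equally spaced times. The order is one, lower than that of piecewise geodesic interpolation. On the real line we construct curves of densities for which *every* minimizer has time-averaged Wasserstein error at least $c/N$ and time-averaged total variation error at least $1/3$. The curves depend on $N$, but they are generated by flows that converge in $C^\infty$ and are as close to the identity as we wish. For a single smooth curve, the Wasserstein bound can hold along a subsequence, up to a factor that vanishes arbitrarily slowly.

## 1. Introduction

Suppose that a density $\rho_t$ evolves smoothly for $0\le t\le1$, and that we see only the snapshots
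$$(\rho_{t_j})_{j=0,\dots,N},\qquad t_j=j/N.$$
They might be profiles of a particle beam or of a cell population. The basic question about an interpolation scheme is how well it recovers $\rho_t$ between the snapshots.

For a smooth curve of points, natural cubic splines have error $O(N^{-2})$, and $O(N^{-4})$ away from the endpoints. Chen, Conforti and Georgiou [3], and independently Benamou, Gallouët and Vialard [1], extended splines to measures by minimizing the mean squared acceleration of a random path with the observed marginals. Existence is proved in [3], where uniqueness is left open. Minimizers need not be of Monge type [1, 4], and the fluid formulation proposed in [3] was established in [2].

The error analyses we know of concern other schemes. The closest is that of Chewi et al. [4]. For Gaussian curves, they prove the rate $O(N^{-2})$ for their transport splines and for piecewise geodesic interpolation. Consistency of a discrete Riemannian spline energy, also for Gaussians, is studied in [6].

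We show that the splines of [1, 3] have worst-case error of exact order $1/N$, and that they need not converge in total variation. This happens on the line, for sequences of curves that are uniformly smooth and nearly constant. It happens for every minimizer, so neither a uniqueness theorem nor a rule for choosing among minimizers can improve the rate. The cause is that smooth data can force the particles into a prescribed pattern of stripes of width comparable to $1/N$. The stripes fit together at the observation times, and they overlap and leave gaps in between.

Several tools come from tomography: filtered backprojection [9], and the representation of polynomials by ridge functions [8]. It is also classical there that $N$ projections do not determine features finer than about $1/N$ [7]. This suggests that *some* minimizer may be inaccurate. The main work here is to exclude all accurate minimizers, and to make the error persist over the whole time interval.

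Our results concern exact minimizers and equally spaced times. The stripes are selected by energy differences smaller than any power of $1/N$, and we make no claim about regularized versions of the problem.

#### Organization of the paper

Section 2 recalls the spline problem and gives the upper bound. Section 3 states the main results, and Section 4 the three lemmas behind the construction. Proofs are collected in Section 5. Section 6 treats higher dimensions and empirical data.

#### Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(0,1)$, and $\mathbb T=\mathbb R/\mathbb Z$. The $C^l$ norm is the largest supremum norm of a derivative of order at most $l$, in all the variables. Densities are identified with measures. We denote by $W_p$ the Wasserstein distances, and set $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|\le1$. The second difference of a sequence is $(\Delta^2x)_j=x_{j+1}-2x_j+x_{j-1}$. Finally, $O(N^{-\infty})$ means $O(N^{-l})$ for every $l$.

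## 2. Problem formulation

### 2.1. Interpolating splines

Let $N\ge2$ and $\mu_0,\dots,\mu_N\in\mathcal P_2(\mathbb R)$. An *optimal plan* is a probability measure $P$ on $H^2([0,1];\mathbb R)$ that minimizes
$$\mathcal E(P)=\int\|\ddot X\|^2\,dP\qquad\text{subject to}\qquad (X_{t_j})_\#P=\mu_j,\quad j=0,\dots,N. \tag{1}$$
A *spline* is the marginal flow $\hat\rho_t=(X_t)_\#P$ of an optimal plan.

For $x\in\mathbb R^{N+1}$, let $S(x)$ be the natural cubic spline through the points $(t_j,x_j)$, and let $\mathcal C(x)=\|\ddot S(x)\|^2$. By [3, Theorem 3.1], optimal plans exist. They are exactly the measures $S_\#\pi$, where $\pi$ minimizes $\int\mathcal C\,d\pi$ among couplings of the $\mu_j$.

### 2.2. Smooth curves and the upper bound

**Definition 2.1.** A *flow* is a smooth map $\Phi:[0,1]\times\mathbb R\to\mathbb R$ such that $\inf\partial_x\Phi>0$ and $\Phi-\mathrm{id}$ is bounded together with all its derivatives. Given $\rho\in\mathcal P_2(\mathbb R)$, it generates the curve $\rho_t=(\Phi_t)_\#\rho$.

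**Proposition 2.1.** *For such a curve, let $B=\|\Phi-\mathrm{id}\|_{C^2}$. Every spline $\hat\rho$ through $(\rho_{t_j})_j$ satisfies*
$$\sup_tW_2(\hat\rho_t,\rho_t)\le\frac{(\int x^2d\rho)^{1/2}+2B}{N}.$$
*The piecewise geodesic interpolant has error at most $B/(8N^2)$.*

## 3. The error of measure-valued splines

### 3.1. The lower bound

Let $J$ be a bounded open interval. Except in the setting of Theorem 3.3, $\rho$ now denotes a probability density that is smooth and positive on $J$ and zero elsewhere. The uniform density is an example.

We call a sequence of flows $(\Phi^N)_{N\ge N_0}$ *$(m,\varepsilon)$-small* if

- $\Phi^N_t(x)=x$ whenever $\operatorname{dist}(x,J)\ge1$;
- $\Phi^N$ converges in $C^\infty$ to a flow;
- $\|\Phi^N-\mathrm{id}\|_{C^m}\le\varepsilon$ for all $N\ge N_0$.

We then write $\rho^N_t=(\Phi^N_t)_\#\rho$.

**Theorem 3.1.** *For every $m\in\mathbb N$ and $\varepsilon>0$ there are $c>0$ and an $(m,\varepsilon)$-small sequence with the following property. For all $N\ge N_0$, every spline $\hat\rho$ through $(\rho^N_{t_j})_{j=0}^N$ satisfies*
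$$\int_0^1W_1(\hat\rho_t,\rho^N_t)\,dt\ge\frac cN,\qquad \int_0^1d_{TV}(\hat\rho_t,\rho^N_t)\,dt\ge\frac13,\qquad \sup_t d_{TV}(\hat\rho_t,\rho^N_t)\ge1-\varepsilon .$$

Thus the order in Proposition 2.1 cannot be improved. This remains so if we bound all derivatives of the flow, replace $W_2$ by $W_1$, average in time, and choose the best minimizer.

### 3.2. The structure in phase space

Theorem 3.1 follows from a stronger fact. The velocity of the optimal particles at the observation times can be prescribed, approximately, as a rapidly oscillating function of their position.

**Theorem 3.2.** *Let $w:\mathbb T\to\mathbb Z$ be a Borel function with finitely many values, and let $m\in\mathbb N$, $\varepsilon>0$. There are $V>0$ and an $(m,\varepsilon)$-small sequence such that, for all $N\ge N_0$, every optimal plan $P$ for $(\rho^N_{t_j})_j$ satisfies*
$$\frac1N\sum_{j=0}^{N-1}P\Big(\sup_t\big|\dot X_t/V-w(NX_{t_j}/V)\big|>\varepsilon\Big)\le\varepsilon .$$

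### 3.3. A single curve

Let $\mathcal X$ be the set of pairs $(\rho,\Phi)$ in which $\rho$ is a Schwartz probability density and $\Phi$ is a flow such that all derivatives of $\Phi-\mathrm{id}$, including that of order zero, decay rapidly in $x$, uniformly in $t$. With the Schwartz seminorms, $\mathcal X$ is an open subset of a complete metric space. Put
$$\operatorname{err}_N(\rho,\Phi)=\inf_{\hat\rho}\int_0^1W_1\big(\hat\rho_t,(\Phi_t)_\#\rho\big)\,dt,$$
where the infimum is over all splines through the $N+1$ snapshots.

**Theorem 3.3.** *Let $\varepsilon_N>0$ tend to zero. The pairs for which $\rho>0$ on $\mathbb R$ and*
$$\operatorname{err}_N(\rho,\Phi)>\varepsilon_N/N\quad\text{for infinitely many }N$$
*form a dense $G_\delta$ subset of $\mathcal X$.*

The proof places copies of the previous example in the tails of $\rho$. It needs a separation distance that does not grow with $N$.

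**Lemma 3.1.** *There is an absolute constant $D_0>30$ with the following property. Let $R>0$, $D\ge D_0R$ and $0<\lambda<1$. Let $\mu_j=(1-\lambda)\mu_j'+\lambda\mu_j''$, where $\mu'_j$ and $\mu_j''$ are probability measures on $[-R,R]$ and $[D-R,D+R]$ respectively. Then every optimal plan has the form $(1-\lambda)P'+\lambda P''$, with $P'$ optimal for $(\mu'_j)$ and $P''$ optimal for $(\mu''_j)$. The paths of $P'$ stay below $D/2$, and those of $P''$ stay above it.*

## 4. A construction in the space of lines

We identify the line $\ell_t=z+tv$ with $(z,v)$, and let $\mathcal L$ be the set of lines with $\ell_0,\ell_1\in\bar J$. The *chord* $\ell(X)$ of a path $X$ is the line with the same endpoints. With $g(s,t)=\min(s,t)-st$, we have
$$X_t-\ell_t(X)=-\langle g(t,\cdot),\ddot X\rangle,\qquad \|X-\ell(X)\|_{C^1}\le\|\ddot X\|. \tag{2}$$

### 4.1. Bending lines

For $u=(u_0,\dots,u_N)$ with $u_j\in C_c^\infty(\mathbb R)$, put $|u|_l=\sum_j\|u_j\|_{C^l}$ and
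$$\Sigma u(\ell)=\sum_ju_j(\ell_{t_j}),\qquad Mu(\ell)=\sum_ju_j'(\ell_{t_j})\,g(t_j,\cdot),\qquad H_u=2\Sigma u+\|Mu\|^2 .$$
We bend each line into the path
$$Y^\ell_t=\ell_t+\langle g(t,\cdot),Mu(\ell)\rangle,$$
which has chord $\ell$ and acceleration $-Mu(\ell)$. The $u_j$ play the role of Kantorovich potentials.

**Lemma 4.1.** *Let $f$ be a probability measure on $\mathcal L$, let $|u|_2\le1/2$, and let $\mu_j$ be the law of $Y^\ell_{t_j}$ under $f$. Every optimal plan $P$ for $(\mu_j)$ has its chords in $\mathcal L$ and satisfies*
$$\mathcal E(P)\le|u|_2^2,\qquad\int H_u(\ell(X))\,dP\ge\int H_u\,df-3|u|_2^3 .$$

### 4.2. Selecting stripes

Fix a finite set $\Lambda\subset\mathbb Z$ containing $0$. Fix also nonnegative trigonometric polynomials $(q_a)_{a\in\Lambda}$ on $\mathbb T$ with $\sum_aq_a=1$. Given $V>0$, write
$$n=N/V,\qquad \mathfrak d(\ell)=\operatorname{dist}(v/V,\Lambda).$$
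For $0<\kappa<1/2$, the *score* of a line is
$$Q_N(\ell)=\sum_{a\in\Lambda}\mathbf 1_{\{|v/V-a|\le\kappa\}}\;\frac1N\sum_{j=0}^{N-1}q_a(n\ell_{t_j})^2 .$$

**Lemma 4.2.** *Given $V>0$ and $0<\varepsilon<1/2$, there is $\kappa\in(0,\varepsilon)$ with the following property. For every integer $k\ge11$ and all large $N$ there is $u$, vanishing where $\operatorname{dist}(x,J)\ge1$, such that $|u|_l\le C_{k,l}N^{l-k}$ for all $l$ and, with $\alpha=N^{-k-2}$,*
$$\alpha^2(Q_N-\varepsilon)-C_kN^{-k}\mathfrak d^{2k}\ \le\ H_u\ \le\ \alpha^2(Q_N+\varepsilon)\qquad\text{on }\mathcal L .$$
*The constants do not depend on $N$.*

### 4.3. Hiding stripes

It remains to find a measure on lines with a high score and smooth snapshots. Fix $\psi\in C_c^\infty(J)$ with $0\le\psi<\rho$ on $J$.

**Lemma 4.3.** *There is a compact interval $K\subset J$ such that, for each sufficiently small $V>0$ and all large $N$, there are probability measures $f_N$ on $\mathcal L$ with the following properties.*

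*(i) $f_N\ge\sum_a\psi(z)q_a(nz)\,dz\otimes\delta_{Va}$, and $\int\mathfrak d^{\,l}df_N=O(N^{-l})$ for every $l$.*

*(ii) The law of $\ell_{t_j}$ is $\rho+e_N(t_j,\cdot)$. Here $e_N$ is smooth, is supported in $[0,1]\times K$, has zero integral in $x$ for each $t$, and converges in $C^\infty$ to*
$$e^V(t,x)=\sum_a\Big(\int_{\mathbb T}q_a\Big)\big[\psi(x-tVa)-\psi(x)\big].$$

*(iii) $f_N=\rho\otimes\delta_0+\varphi_N(z,v)\,dz\,\lambda(dv)$, where $\lambda$ is a finite measure independent of $N$. The function $\varphi_N$ vanishes on lines that leave $K$, and $\sup_v\|\varphi_N(\cdot,v)\|_{C^l}=O(N^{l+1})$ for every $l$.*

## 5. Proofs

### Proof of Proposition 2.1

The paths $t\mapsto\Phi_t(x)$, with $x\sim\rho$, are admissible. Hence an optimal plan has $\mathcal E(P)\le B^2$. By (2), $|\dot X_t|\le|X_0|+|X_1|+\|\ddot X\|$. So $\hat\rho$ is Lipschitz for $W_2$ with constant $2(\int x^2d\rho)^{1/2}+3B$. The curve $\rho_t$ is $B$-Lipschitz, and every time is within $1/(2N)$ of a knot. This gives the first bound.

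Since the maps $\Phi_t$ are increasing, the geodesic interpolant is the image of $\rho$ under the piecewise affine interpolant of $\Phi$ in time. This gives the second bound. ∎

### Proof of Lemma 4.1

The measures $\mu_0,\mu_N$ live on $\bar J$, so the chords lie in $\mathcal L$. The law of $Y^\ell$ is admissible and $\|Mu\|\le|u|_2$, which gives the energy bound.

Put $\mathcal I(X)=\|\ddot X\|^2-2\sum_ju_j(X_{t_j})$. By Taylor's formula and (2), with $\ell=\ell(X)$,
$$\Big|\mathcal I(X)-\|\ddot X\|^2-2\langle Mu(\ell),\ddot X\rangle+2\Sigma u(\ell)\Big|\le|u|_2\|\ddot X\|^2 .$$
Completing the square gives
$$\mathcal I(X)\ge-2\Sigma u(\ell)-\frac{\|Mu(\ell)\|^2}{1-|u|_2}\ge-H_u(\ell)-2|u|_2^3 .$$
Substituting $X=Y^\ell$ gives $\mathcal I(Y^\ell)\le-H_u(\ell)+|u|_2^3$. The integral of $\sum_j u_j(X_{t_j})$ is the same for all admissible plans. Therefore $\int\mathcal I\,dP\le\int\mathcal I(Y^\ell)\,df$, and the claim follows. ∎

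### Proof of Lemma 4.2

*Step 1: an oscillating potential.* Let $D(\Omega)=2-2\cos\Omega$ and $\gamma=1/(1+\operatorname{diam}\Lambda)$. Let $\omega=2\pi/L$, with an integer $L>4\pi/\gamma$ to be chosen. Define
$$B_j(y)=\sqrt2\,D(\omega)\sum_{b\in\Lambda}q_b(y)\cos\big(\gamma(y-bj)+\omega j\big)=\sum_\iota c_\iota e^{i(\xi_\iota y+\omega_\iota j)} .$$
The last sum is finite, and each pair $(\xi_\iota,\omega_\iota)$ has the form $\pm(2\pi\nu+\gamma,\ \omega-\gamma b)$ with $\nu\in\mathbb Z$, $b\in\Lambda$. In particular $\xi_\iota\neq0$. Let $\tilde B_j$ be the primitive of $B_j$ obtained by dividing each term by $i\xi_\iota$.

Fix $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\varepsilon/4$. It vanishes on some interval $[0,t_*]$ with $t_*>0$. Set
$$p_j(x)=V\chi(t_j)\tilde B_j(nx),\qquad\text{so that}\qquad p_j'(x)=N\chi(t_j)B_j(nx).$$
On all lines,
$$\Sigma p=O(N),\qquad\|Mp\|=O(N^2). \tag{3}$$

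On a line of slope $v=Vs$ we have $y_j:=n\ell_{t_j}=y_0+sj$. So $j\mapsto B_j(y_j)$ has the frequencies $\Omega_\iota(s)=\xi_\iota s+\omega_\iota$. For $s=a\in\Lambda$ these equal $\pm(\omega+\gamma(a-b))$ modulo $2\pi$. The number $|\omega+\gamma(a-b)|$ equals $\omega$ if $a=b$, and lies in $[\gamma/2,3/2]$ otherwise. Hence, for small $\kappa$, all the $D(\Omega_\iota(s))$ are bounded below by a positive constant on the lines with $\mathfrak d\le\kappa$. We call these lines *near*. All estimates in Step 2 are uniform over near lines.

*Step 2: the response of near lines.* For a finitely supported sequence $(c_h)$, summation by parts gives
$$\sum_hc_he^{i\Omega h}=-\frac1{D(\Omega)}\sum_h(\Delta^2c)_he^{i\Omega h}. \tag{4}$$
Iterating, $\sum_h\phi(t_h)e^{i\Omega_\iota h}=O(N^{-\infty})$ for $\phi$ in a bounded subset of $C_c^\infty((0,1))$.

The kernel $\mathcal K(t',t)=\langle g(t',\cdot),g(t,\cdot)\rangle$ is a cubic polynomial in $t\in[t',1]$, with bounded coefficients. Taking $\phi=\chi$ and $\phi=\chi\,\mathcal K(t',\cdot)$, we obtain
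$$\Sigma p=O(N^{-\infty}),\qquad\sup_{t'\le t_*}|\langle g(t',\cdot),Mp\rangle|=O(N^{-\infty}). \tag{5}$$

Next apply (4) to $c_h=Ng(t_h,t_j)\chi(t_h)$. The function $g(\cdot,t_j)\chi$ is continuous and smooth on either side of $t_j$, where its derivative jumps by $-\chi(t_j)$. Thus $\Delta^2c$ is the sum of $-\chi(t_j)\mathbf 1_{\{h=j\}}$ and a finitely supported sequence of total variation $O(1/N)$. By one more summation by parts, the latter contributes $O(1/N)$. Therefore
$$Mp(\ell)(t_j)=\chi(t_j)Z_j(y_j,s)+O(1/N),\qquad Z_j(y,s)=\sum_\iota\frac{c_\iota e^{i(\xi_\iota y+\omega_\iota j)}}{D(\Omega_\iota(s))}.$$
The function $Z_j$ is bounded and Lipschitz in $(y,s)$, uniformly in $j$. At $s=a\in\Lambda$,
$$Z_j(y,a)=\sqrt2\,q_a(y)\cos\big(\gamma(y-aj)+\omega j\big)+O(\omega^2).$$
The error consists of the terms $b\ne a$, and its constant depends only on $\Lambda$.

Let $|s-a|\le\kappa$ and consider a block $j_0\le j\le j_0+L$. There $y_j=y_{j_0}+a(j-j_0)+O(L\kappa)$. Since $q_a$ has period one, there is a phase $\phi_0$ such that, on the block,
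$$Mp(\ell)(t_j)=\chi(t_{j_0})q_a(y_{j_0})\,\sqrt2\cos(\omega j+\phi_0)+O(\omega^2)+O_L(\kappa+1/N).$$
The function $Mp(\ell)$ is affine between knots. The piecewise affine interpolant of $\sqrt2\cos(\omega j+\phi_0)$ has mean square $(2+\cos\omega)/3$ over a block. Summing over blocks, we find
$$\|Mp(\ell)\|^2=\frac1N\sum_{j=0}^{N-1}\chi(t_j)^2q_a(y_j)^2+O(\omega^2)+O_L(\kappa+1/N).$$
Choose $L$ large and then $\kappa<\varepsilon$ small. For large $N$,
$$\big|\,\|Mp\|^2-Q_N\big|\le\varepsilon/2\qquad\text{on near lines.} \tag{6}$$

*Step 3: penalizing the other lines.* Let $s_0,\dots,s_l$ be distinct times. Every polynomial in $(z,v)$ of degree at most $l$ is a sum of polynomials in the single variables $z+s_hv$. This follows by inverting a Vandermonde matrix in each homogeneous degree. For large $N$ we can choose the $s_h$ among the knots in $[0,t_*]$, with separation bounded below independently of $N$. The representation then has coefficients bounded in terms of those of the given polynomial.

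Apply this to
$$F=\prod_{a\in\Lambda}(v/V-a)^{2k}.$$
We obtain a tuple $r$ of polynomials with $\Sigma r=F$. The function $\|Mr\|^2$ is again a polynomial in $(z,v)$, with degree and coefficients bounded independently of $N$. A second application gives $\tilde r$ with $2\Sigma\tilde r=-\|Mr\|^2$. Both tuples have a bounded number of nonzero entries, all at knots in $[0,t_*]$.

Put $\eta=N^{-k}$ and
$$u=-\eta r+\eta^2\tilde r+\alpha p,$$
multiplied by a fixed cutoff that equals $1$ near $\bar J$ and vanishes where $\operatorname{dist}(x,J)\ge1$. The bounds on $|u|_l$ follow from the definitions. By (3) and the choice of $\tilde r$, on $\mathcal L$,
$$H_u=-2\eta F+2\alpha\Sigma p-2\eta\alpha\langle Mr,Mp\rangle+\alpha^2\|Mp\|^2+O(\eta^3).$$

On near lines, (5) and $\eta^3=o(\alpha^2)$ give $H_u=-2\eta F+\alpha^2(\|Mp\|^2+o(1))$. Both inequalities follow from (6) and $0\le F\le C_k\mathfrak d^{2k}$.

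On the other lines of $\mathcal L$ we have $Q_N=0$ and $\mathfrak d>\kappa$, and $F$ lies between two positive constants. By (3), $H_u=-2\eta F+O(\eta/N)$. Hence $-C_k\eta\le H_u\le0$ for large $N$, and both inequalities hold after increasing $C_k$. ∎

### Proof of Lemma 4.3

Choose $\kappa_0\in(0,1)$ and compact intervals with $\operatorname{supp}\psi\subset K_0\subset K_1\subset K\subset J$, where each of $K_0,K_1,K$ contains the $4\kappa_0$-neighbourhood of the preceding set. Assume that $V\le1$ and $V\max_{a\in\Lambda}|a|\le\kappa_0$.

*Step 1: the oscillation to be cancelled.* Take $\zeta\in C_c^\infty((-1,2))$ equal to $1$ on $[0,1]$. In terms of the Fourier coefficients of the $q_a$, set
$$E_\nu(t,x)=\zeta(t)\sum_a\hat q_a(\nu)\big[\psi(x-tVa)-\psi(x)\big].$$
Only finitely many $E_\nu$ are nonzero. They are supported in $(-1,2)\times K_0$ and are $O(V)$ in every $C^l$. Also $E_{-\nu}=\overline{E_\nu}$, and $E_0=e^V$ for $t\in[0,1]$.

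Since $nt_jVa=ja$ is an integer, the measure $\sum_a\psi(z)q_a(nz)\,dz\otimes\delta_{Va}$ has at time $t_j$ the marginal
$$\sum_a\psi(x-t_jVa)q_a(nx)=\psi(x)+\sum_\nu E_\nu(t_j,x)e^{2\pi i\nu nx}. \tag{7}$$

*Step 2: backprojection.* For $\nu\ge1$ and $\xi=\nu n$, put
$$\tilde E_\nu=\Big(1-\frac{i\,\partial_x}{2\pi\xi}\Big)E_\nu,\qquad G_\nu(z,v)=\xi\int\tilde E_\nu(s,z+sv)\,e^{2\pi i\xi(z+sv)}ds,\qquad G=2\operatorname{Re}\sum_{\nu\ge1}G_\nu .$$
Let $\vartheta\in C_c^\infty((-\kappa_0,\kappa_0))$ take values in $[0,1]$ and equal $1$ near $0$. The marginal of $\vartheta(v)G_\nu$ at time $t$ is
$$e^{2\pi i\xi x}\;\xi\iint\vartheta(v)\,\tilde E_\nu(t+\sigma,x+\sigma v)\,e^{2\pi i\xi\sigma v}\,d\sigma\,dv .$$

We use the quadratic stationary phase formula [5, Lemma 7.7.3]. Uniformly for $A$ in bounded subsets of $C_c^\infty(\mathbb R^2)$,
$$\xi\iint A\,e^{2\pi i\xi\sigma v}d\sigma\,dv=\sum_{h<l}\frac1{h!}\Big(\frac{i}{2\pi\xi}\Big)^h(\partial_\sigma\partial_v)^hA(0,0)+O(\xi^{-l}).$$
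In our case $(\partial_\sigma\partial_v)^hA(0,0)=h!\,\partial_x^h\tilde E_\nu(t,x)$, so the sum telescopes to $E_\nu(t,x)+O(\xi^{-l})$. The same argument applies to all derivatives in $(t,x)$. Hence, for fixed $V$ and in every $C^l$ norm,
$$\int\vartheta(v)G(x-tv,v)\,dv=\sum_{\nu\ne0}E_\nu(t,x)e^{2\pi i\nu nx}+O(N^{-\infty}). \tag{8}$$

*Step 3: positivity.* For $|v|\le\kappa_0$, integration by parts in $s$ gives $|G|\le C_lVn(1+n|v|)^{-l}$, with $C_l$ independent of $V$ and $N$. Moreover, $G$ vanishes there unless $\operatorname{dist}(z,K_0)\le2\kappa_0$.

Put $W(y)=\inf_lC_l(1+|y|)^{-l}$, a bounded and rapidly decreasing function. Take a smooth $b:\mathbb R\to[0,1]$, supported in $K_1$ and equal to $1$ on the $2\kappa_0$-neighbourhood of $K_0$. Then
$$h_N(z,v)=\vartheta(v)\big[VnW(nv)b(z)-G(z,v)\big]$$
satisfies $0\le h_N\le2VnW(nv)b(z)$. Define
$$f_N=\sum_a\psi(z)q_a(nz)\,dz\otimes\delta_{Va}+h_N\,dz\,dv+(\rho-\psi-c_Nb)\,dz\otimes\delta_0,$$
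with $c_N$ chosen to make the total mass one.

By (8), $\iint\vartheta G=O(N^{-\infty})$, so $c_N\to V\int W$. Thus $f_N\ge0$ for large $N$, provided that $V\int W<\min_{K_1}(\rho-\psi)$. The bounds on $h_N$ give (i). Property (iii) holds with $\lambda$ equal to Lebesgue measure on $[-\kappa_0,\kappa_0]$ plus $\sum_a\delta_{Va}$.

Finally, by (7) and (8), the marginal at $t_j$ is $\rho+\tilde e_N(t_j,\cdot)$, where
$$\tilde e_N(t,x)=e^V(t,x)+V\!\int\vartheta(v)\,nW(nv)\,b(x-tv)\,dv-c_Nb(x)+O(N^{-\infty}).$$
This function is supported in $[0,1]\times K$ and converges to $e^V$ in $C^\infty$. Its integral in $x$ vanishes at the knots and tends to zero in $C^\infty([0,1])$. Subtracting this integral times $b/\int b$ gives the function $e_N$ of (ii). ∎

### Proof of Theorem 3.2

*Step 1: parameters.* We may assume $\varepsilon<1$. Put $\varepsilon_1=\varepsilon/10$, $\Lambda=w(\mathbb T)\cup\{0\}$ and $I_a=w^{-1}(a)$. Let the $q_a$ be Fejér means of the $\mathbf 1_{I_a}$, of a common large order, and choose $\psi$, so that
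$$\sum_a\|q_a-\mathbf 1_{I_a}\|_{L^1(\mathbb T)}\le\varepsilon_1,\qquad\int\psi\ge1-\varepsilon_1 . \tag{9}$$

Fix a compact interval $K'\subset J$ with $K$ in its interior. Let $e$ be a small smooth function, supported in $[0,1]\times K'$, with zero integral in $x$. Denote by $\Psi[e]_t$ the increasing rearrangement of $\rho$ onto $\rho+e(t,\cdot)$, extended by the identity outside $J$. It equals the identity outside $K'$. By the implicit function theorem, $\Psi[e]$ is a flow and depends continuously on $e$ in $C^\infty$.

Since $e^V\to0$ as $V\to0$, we can fix $V$ such that Lemma 4.3 applies and $\|\Psi[e^V]-\mathrm{id}\|_{C^m}\le\varepsilon/2$. Let $\kappa$ be given by Lemma 4.2 for $V$ and $\varepsilon_1$.

For the moment fix $l\ge1$ and $k=3l+11$. Take $u$ from Lemma 4.2, and let $\mu_j$ be the law of $Y^\ell_{t_j}$ under $f_N$.

*Step 2: all optimal plans have a high score.* By Lemma 4.3(i) and (9),
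$$\int Q_N\,df_N\ge\sum_a\int\psi(z)q_a(nz)^3dz\longrightarrow\Big(\int\psi\Big)\sum_a\int_{\mathbb T}q_a^3\ \ge\ 1-4\varepsilon_1 .$$
Both $N^{-k}\int\mathfrak d^{2k}df_N=O(N^{-3k})$ and $|u|_2^3=O(N^{6-3k})$ are $o(\alpha^2)$. By Lemmas 4.1 and 4.2, for large $N$ every optimal plan for $(\mu_j)$ satisfies
$$\int Q_N(\ell(X))\,dP\ge1-7\varepsilon_1,\qquad\mathcal E(P)\le N^{-4}. \tag{10}$$

*Step 3: the data are smooth.* We have $Y^\ell_{t_j}=z+t_jv+\beta_j(z,v)$, where
$$\beta_j(z,v)=\sum_h\mathcal K(t_j,t_h)\,u_h'(z+t_hv),\qquad\|\beta_j(\cdot,v)\|_{C^{l+1}}=O(N^{l+2-k}).$$
For large $N$ the map $\Gamma^j=\mathrm{id}+\beta_j(\cdot,0)$ is a diffeomorphism. Write
$$\big((\Gamma^j)^{-1}\big)_\#\mu_j=\rho+e_N(t_j,\cdot)+d_j,$$
so that $\int d_j=0$. We estimate $d_j$ using Lemma 4.3(iii).

The part $\rho\otimes\delta_0$ of $f_N$ contributes exactly $\rho$. For each $v$, the map
$$z\mapsto(\Gamma^j)^{-1}\big(z+t_jv+\beta_j(z,v)\big)$$
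differs from $z\mapsto z+t_jv$ by $O(N^{l+2-k})$ in $C^{l+1}$. The images of $\varphi_N(\cdot,v)$ under the two maps differ, in $C^l$, by at most a constant times this quantity times $\|\varphi_N(\cdot,v)\|_{C^{l+1}}$. Integrating in $v$, we find that $d_j$ is smooth, is supported in $K'$, and satisfies $\|d_j\|_{C^l}=O(N^{2l+4-k})$ uniformly in $j$.

Take $\varpi\in C_c^\infty((-\frac12,\frac12))$ with $\varpi(0)=1$, and set
$$d(t,\cdot)=\sum_j\varpi(Nt-j)\,d_j,\qquad\Gamma_t=\mathrm{id}+\sum_j\varpi(Nt-j)\,\beta_j(\cdot,0).$$
Then $\|d\|_{C^l}+\|\Gamma-\mathrm{id}\|_{C^l}=O(N^{3l+4-k})\to0$. The flow
$$\Phi^N_t=\Gamma_t\circ\Psi[e_N+d]_t$$
satisfies $(\Phi^N_{t_j})_\#\rho=\mu_j$, and it is the identity where $\operatorname{dist}(x,J)\ge1$.

Choose $N_1<N_2<\cdots$ such that, for $N\ge N_l$, the construction with parameter $l$ satisfies (10) and $\|d\|_{C^l}+\|\Gamma-\mathrm{id}\|_{C^l}\le1/l$. Use that construction for $N_l\le N<N_{l+1}$. Then $\Phi^N\to\Psi[e^V]$ in $C^\infty$. The sequence is therefore $(m,\varepsilon)$-small from some index on.

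*Step 4: from the score to the velocities.* Since the flows converge in $C^1$, the densities $\rho^N_t$ form a relatively compact subset of $L^1(\mathbb R)$. Consequently, uniformly in $t$ and in Borel functions $\Theta:\mathbb T\to[0,1]$,
$$\Big|\int\Theta(nx)\,d\rho^N_t-\int_{\mathbb T}\Theta\Big|\le\sup_{|h|\le1/n}\|\rho^N_t(\cdot+h)-\rho_t^N\|_{L^1}\longrightarrow0. \tag{11}$$

In the score in (10), replace $\ell_{t_j}(X)$ by $X_{t_j}$. By (2), this costs $O(n\,\mathcal E(P)^{1/2})=o(1)$. Next use $q_a^2\le\mathbf 1_{I_a}+|q_a-\mathbf 1_{I_a}|$, together with (9) and (11). Writing $v$ for the slope of the chord, we get
$$\frac1N\sum_{j=0}^{N-1}P\big(|v/V-w(nX_{t_j})|\le\kappa\big)\ge1-8\varepsilon_1-o(1).$$
Finally, $\kappa<\varepsilon_1$, and $\sup_t|\dot X_t-v|\le\|\ddot X\|\le V\varepsilon_1$ with probability $1-o(1)$. All these errors are uniform over optimal plans, so the theorem follows by increasing $N_0$. ∎

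### Proof of Theorem 3.1

We may assume $\varepsilon<1/200$. Fix an integer $L\ge2/\varepsilon$, and let $A_h=[h/L,(h+1)/L)$ for $0\le h<L$. We take $w=a_h$ on $A_h$, with integers $a_h\equiv-h\pmod L$, and put
$$U_\tau=\bigcup_h(A_h+a_h\tau)\subset\mathbb T .$$
The congruences give $U_{1/L}=A_0$. Moreover,
$$\int_0^1(1-|U_\tau|)\,d\tau=\iint_{\mathbb T^2}\prod_h\big(1-\mathbf 1_{A_h}(\theta-a_h\tau)\big)\,d\theta\,d\tau .$$
As $a\to\infty$, the function $\mathbf 1_{A_h}(\theta-a\tau)$ converges weakly in $L^2(\mathbb T^2)$ to $1/L$, as its Fourier series shows. Choosing $a_0,a_1,\dots$ successively large, we make the integral as close as we wish to $(1-1/L)^L\ge(6/7)^7>0.339$. We fix a choice for which it exceeds $0.339$.

Put $\sigma=\varepsilon/(12L)$ and $\Theta_\tau(\theta)=(1-\operatorname{dist}(\theta,U_\tau)/\sigma)_+$. Then $\int_{\mathbb T}\Theta_\tau\le|U_\tau|+\varepsilon/6$. Apply Theorem 3.2 with a tolerance $\varepsilon'$ such that $\varepsilon'+\varepsilon'/\sigma\le\varepsilon/6$.

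Outside the $j$-th exceptional event of that theorem, $nX_{t_j+\tau/N}$ lies within $\varepsilon'$ of $U_\tau$ for all $\tau\in[0,1]$. Together with (11), this gives, for large $N$ and all $\tau\in[0,1]$,
$$\frac1N\sum_{j=0}^{N-1}\int\Theta_\tau(nx)\,d\big(\hat\rho_{t_j+\tau/N}-\rho^N_{t_j+\tau/N}\big)\ \ge\ 1-|U_\tau|-\frac\varepsilon2 . \tag{12}$$
The test function takes values in $[0,1]$ and has Lipschitz constant $n/\sigma$. Each integral in (12) is therefore at most the total variation distance, and at most $n/\sigma$ times the $W_1$ distance.

Taking $\tau=1/L$ proves the third inequality. Integrating (12) over $\tau$ proves the first two, with $c=\sigma V/3$. ∎

### Proof of Lemma 3.1

Let $T$ be the tridiagonal matrix of size $N-1$ with entries $\frac16,\frac23,\frac16$. The second derivatives of $S(x)$ at the interior knots are $N^2T^{-1}\Delta^2x$, and
$$\mathcal C(x)=N^3\,\Delta^2x\cdot T^{-1}\Delta^2x .$$
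We have $0<T\le I$ and $\|T^{-1}\|_{\ell^\infty\to\ell^\infty}\le3$. Hence $\max_j|y_j|\le R$ implies
$$|T^{-1}\Delta^2y|_\infty\le12R,\qquad|\dot S(y)|\le14RN,\qquad|S(y)|\le15R .$$

Under an optimal plan, write the positions at the knots as $x=D\sigma+y$, with $\sigma_j\in\{0,1\}$ and $|y_j|\le R$. Let $s$ be the number of *switches*, that is, of indices with $\sigma_j\ne\sigma_{j+1}$. Then $s\le|\Delta^2\sigma|_1\le2s$ and $|\Delta^2\sigma|_2^2\ge s$. Therefore
$$\mathcal C(x)\ge\mathcal C(y)+N^3(D^2-48DR)\,s. \tag{13}$$

We construct a competitor without switches. Put $v_j=\dot S_{t_j}(y)$, and let $\pi_j$ be the joint law of the states $(x_j,v_j)$ and $(x_{j+1},v_{j+1})$. The two clusters have constant mass, so upward and downward switches at step $j$ are equally likely.

Keep the part of $\pi_j$ without a switch. Couple the initial states of upward switches with the final states of downward switches, and conversely. The new law has the same two marginals as $\pi_j$. Glue these laws along $j$, and join consecutive states by cubic Hermite interpolation. The result is an admissible plan.

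A retained step has the same energy as the corresponding piece of $S(y)$. A recoupled step has displacement at most $2R$ and end velocities at most $14RN$ in absolute value. Its energy is thus at most $C_0R^2N^3$, with $C_0$ absolute. The competitor therefore has energy at most
$$\mathbb E\,\mathcal C(y)+C_0R^2N^3\,\mathbb Es .$$
If $D^2-48DR>C_0R^2$, optimality and (13) force $\mathbb Es=0$. The plan then splits into two parts, each optimal by linearity. The bound $|S(y)|\le15R$ gives the last assertion. ∎

### Proof of Theorem 3.3

We first show that $\operatorname{err}_N$ is lower semicontinuous. Convergence in $\mathcal X$ implies uniform $W_2$ convergence of the curves. When the marginals converge in $W_2$, any sequence of optimal couplings has a subsequence converging in $W_2$. Since $\sqrt{\mathcal C}$ is a seminorm, the gluing lemma shows that the square root of the optimal value is Lipschitz in the marginals. The limit coupling is therefore optimal. The corresponding splines converge uniformly in $W_2$, because $S$ is linear. This proves the claim.

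It follows that the sets
$$\mathcal U_r=\bigcup_{N\ge r}\{\operatorname{err}_N>\varepsilon_N/N\}$$
are open. To prove that they are dense, it suffices to approximate a pair $(\rho,\Phi)$ for which $\rho$ and $\Phi-\mathrm{id}$ are supported in $|x|\le R$, with $R\ge2$. Put $D=D_0R$.

Fix a density $\rho'\in C_c^\infty(\mathbb R)$ that is positive exactly on $(-1,1)$. Let $\Phi^N$ and $c$ be given for $\rho'$ by Theorem 3.1. Consider
$$\tilde\rho=(1-\lambda)\rho+\lambda\rho'(\cdot-D),\qquad\tilde\Phi^N_t(x)=\Phi_t(x)+(\Phi^N_t-\mathrm{id})(x-D).$$
For large $m$ and small $\varepsilon,\lambda$, these pairs lie in any prescribed neighbourhood of $(\rho,\Phi)$ for all $N\ge N_0$.

On the line, $W_1$ is the $L^1$ distance between distribution functions. Restricting this integral to $(D/2,\infty)$ and using Lemma 3.1, we obtain
$$\operatorname{err}_N(\tilde\rho,\tilde\Phi^N)\ge\lambda c/N .$$
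This exceeds $\varepsilon_N/N$ for large $N$, so $\mathcal U_r$ is dense.

The condition that $\rho>0$ on $[-r,r]$ is also open, and it is dense by mixing with a Gaussian. Baire's theorem concludes the proof. ∎

## 6. Higher dimensions and empirical data

The lower bounds of Theorem 3.1 hold in $\mathbb R^d$ for the curves $\rho^N_t\otimes\nu$, with any fixed $\nu\in\mathcal P_2(\mathbb R^{d-1})$. Indeed, the energy is a sum over coordinates, and the last $d-1$ coordinates can remain at rest. The first coordinate of any optimal plan is therefore optimal for $(\rho^N_{t_j})_j$, and projection increases neither $W_1$ nor $d_{TV}$.

The Wasserstein bound also survives small changes of the data. Fix $N\ge N_0$ in Theorem 3.1. By the compactness argument in the proof of Theorem 3.3, there is a $W_2$-neighbourhood of $(\rho^N_{t_j})_j$, depending on $N$, in which every spline satisfies
$$\int_0^1W_1(\hat\rho_t,\rho^N_t)\,dt\ge\frac{c}{2N}.$$
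In particular, this holds almost surely for empirical snapshots once the number of independent samples in each is large enough.
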